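# Local optima in least-squares orthogonalization: the exact worst-case loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be lost when $N\geqslant 2$ vectors in $\mathbb R^N$ are orthogonalized in the least-squares (LS) sense by a method that finds a local optimum, rather than by semidefinite programming. For every input, the error at a local optimum is at most $N^2/4$ times the minimal error. This factor is best possible for every $N$. For $N\geqslant3$ it is approached by strict local optima of geometrically uniform vector sets, which are nearly orthogonal when $N$ is large.

We also show that the sum of the squared norms of the locally optimal vectors is at least $16/25$ of its value at the global optimum. In the associated detection problem for real pure quantum states, this sum is the probability of correct detection. The constant $16/25$ is approached when $N=4$. Both bounds hold at every point that satisfies the first- and second-order necessary conditions.

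*AMS classification:* 65F25; 90C22; 90C26; 15A45

*Keywords:* Orthogonalization; Least-squares; Local optima; Semidefinite programming; Quantum detection

## 1. Introduction

Given vectors $\{s_k,\ 1\leqslant k\leqslant N\}$ in a real Hilbert space $\mathcal H$, the least-squares (LS) orthogonalization problem asks for mutually orthogonal vectors $h_k$, of unrestricted norms, that minimize

$$\sum_{k=1}^N\|s_k-h_k\|^2. \tag{1}$$

The problem was posed by Eldar [5], who gave an iterative method with a guarantee of local optimality only. In [6] she showed that a semidefinite programming (SDP) relaxation is exact, so that the global optimum can be approximated in polynomial time. The passage from a local to a global optimum is a central advantage of the SDP approach, but its size is not determined in [6].

The same question arises in quantum detection, where the conditions for global optimality are classical [9,16] and local iterations go back at least to Helstrom [8]. For linearly independent pure states, the optimum is singled out among the stationary points by the positivity of a certain matrix [1,13,15]. Singal and Ghosh [15] point out that, already for three real states, other stationary points may be local maxima. They do not bound the values at these points.

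Our problem is also the rank-one case of maximizing a sum of heterogeneous quadratic forms over orthonormal vectors [2,14]. For that problem, Gilman, Burer and Balzano [7] give an SDP certificate for the global optimality of a local solution. Guarantees for local optima that are not global are known for other problems with orthogonality constraints, such as synchronization [11,12]. We are not aware of an earlier guarantee of this kind for (1).

In this paper we find the worst case exactly. If $\widehat E$ is the minimum of (1) for $N\geqslant 2$ vectors in $\mathbb R^N$, then the value $E$ at any local minimum satisfies

$$E\leqslant \frac{N^2}{4}\,\widehat E, \tag{2}$$

and no smaller factor is valid for any $N$. Thus the SDP can improve on a local method by a factor quadratic in $N$, and never by more. For the equivalent maximization problem, we show that a local optimum attains at least $16/25$ of the global value. This is the best constant independent of $N$.

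To prove (2), we use the second-order conditions to show that the multiplier matrix at a non-global local optimum has exactly one negative eigenvalue, and to constrain the corresponding eigenvector. We then correct this matrix by a rank-one term and obtain a dual bound. The cost of the correction splits into $N$ terms, each controlled by the same scalar inequality.

Section 2 defines the local optima that we consider, and Section 3 develops their structure. The two bounds are derived in Sections 4 and 5. Section 6 constructs the examples showing that they are sharp, and Section 7 discusses some consequences.

## 2. Locally optimal orthogonalization

We write $(\cdot)^*$ for the adjoint, $\mathrm{Tr}$ for the trace, $\|\cdot\|_F$ for the Frobenius norm, and $e_k$ for the standard basis vectors. For symmetric matrices, $W\geqslant W'$ means that $W-W'$ is positive semidefinite (PSD). If $W$ is positive definite, then $W\geqslant ss^*$ if and only if $s^*W^{-1}s\leqslant1$. Throughout, $N\geqslant2$ and $\dim\mathcal H\geqslant N$.

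Every orthogonal set has the form $h_k=b_ky_k$ with $Y=(y_1,\dots,y_N)$ orthonormal, and

$$\sum_{k=1}^N\|s_k-b_ky_k\|^2=E(Y)+\sum_{k=1}^N\bigl(b_k-\langle y_k,s_k\rangle\bigr)^2, \tag{3}$$

where

$$R(Y)=\sum_{k=1}^N\langle y_k,s_k\rangle^2,\qquad E(Y)=\sum_{k=1}^N\|s_k\|^2-R(Y). \tag{4}$$

As in [6], the problem therefore reduces to maximizing $R(Y)$, which we call the *correlation*. The optimal values are denoted by $\widehat R$ and $\widehat E$.

By (3), a local minimizer of (1) has $b_k=\langle y_k,s_k\rangle$, and the corresponding $Y$ is a local maximizer of $R$. Conversely, a strict local maximizer of $R$ with all $\langle y_k,s_k\rangle\neq0$ gives a strict local minimizer of (1).

We call $Y$ a *second-order point* if, along every smooth curve of orthonormal sets through $Y$, the first derivative of $R$ at $Y$ vanishes and the second is nonpositive. Every local maximizer is a second-order point. A second-order point is *spurious* if $R(Y)<\widehat R$.

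## 3. Structure of the local optima

### 3.1. Optimality conditions

Suppose first that $\dim\mathcal H=N$. Fix $Y$ and choose coordinates in which $y_k=e_k$. Let $S$ be the matrix with columns $s_k$, and put

$$b_k=S_{kk},\qquad Z=\sum_{k=1}^Nb_ks_ke_k^*. \tag{5}$$

Then $Ze_k=b_ks_k$, $Z_{kk}=b_k^2$, and $\mathrm{Tr}(Z)=R(Y)$.

For a skew-symmetric matrix $A$, the correlation of the columns of $\exp(-\eta A)$ is

$$\sum_k\bigl(\exp(\eta A)S\bigr)_{kk}^2=R(Y)+2\eta\,\mathrm{Tr}(AZ)+\eta^2\Bigl(\sum_k(AS)_{kk}^2-\mathrm{Tr}(AZA^*)\Bigr)+O(\eta^3).$$

A second-order point therefore satisfies

$$Z=Z^*,\qquad \sum_{k=1}^N(AS)_{kk}^2\leqslant\mathrm{Tr}(AZA^*)\quad\text{whenever }A^*=-A. \tag{6}$$

If (6) holds with strict inequality for all $A\neq0$, then $Y$ is a strict local maximizer.

Take $A=uw^*-wu^*$ in (6), where $u,w$ are orthonormal eigenvectors of $Z$. This shows that *any two eigenvalues of $Z$ have a nonnegative sum*. The same condition is familiar for linear functions on the orthogonal group; see [4].

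### 3.2. When a local optimum is global

We claim that a second-order point with $Z\geqslant0$ satisfies

$$Z\geqslant s_ks_k^*,\qquad 1\leqslant k\leqslant N. \tag{7}$$

If $b_k\neq0$, this is the Cauchy–Schwarz inequality $(w^*Ze_k)^2\leqslant Z_{kk}\,w^*Zw$, and the second-order condition is not needed. If $b_k=0$, then $Ze_k=0$ and $s_k\perp e_k$, so it suffices to test (7) on vectors $w\perp e_k$. The choice $A=e_kw^*-we_k^*$ in (6) gives $\langle w,s_k\rangle^2\leqslant w^*Zw$, as required.

Condition (7) is the global optimality condition of [6,9,16]. Indeed, it gives $R(Y')\leqslant\sum_k\langle y'_k,Zy'_k\rangle=\mathrm{Tr}(Z)$ for every orthonormal basis $Y'$.

At a spurious point, $Z$ must therefore have a negative eigenvalue. By Section 3.1, all the other eigenvalues are then positive and at least as large in absolute value. In particular $Z$ is nonsingular, so the vectors $s_k$ are linearly independent and every $b_k$ is nonzero.

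This also settles the case $\dim\mathcal H>N$. Given a second-order point $Y$ and a competitor $Y'$, choose a subspace of finite dimension $N'>N$ containing all the vectors $s_k,y_k,y'_k$. Append $N'-N$ zero vectors to the input, and extend $Y$ and $Y'$ to bases of this subspace. The extension of $Y$ is a second-order point for a linearly dependent input, so $R(Y')\leqslant R(Y)$. This is an instance of the known principle that rank-deficient second-order points are global [3,10].

It remains to study spurious points of $N$ independent vectors in an $N$-dimensional space. This is the situation whenever independent vectors are orthogonalized within their own span.

### 3.3. Two curvature inequalities

Let $Y$ be spurious, and abbreviate $R=R(Y)$ and $E=E(Y)$. Multiply all the input vectors by a common factor so that the negative eigenvalue of $Z$ is $-1$. This does not affect the ratios that we study.

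Let $v$ be a corresponding unit eigenvector. Complete it to an orthonormal eigenbasis by vectors $u_1,\dots,u_{N-1}$ with eigenvalues $z_i\geqslant1$. Define

$$t_k=b_k^2>0,\qquad x_k=v_k^2,\qquad a_k=\frac{x_k}{t_k},\qquad m_{ki}=\langle u_i,e_k\rangle^2. \tag{8}$$

Then $\sum_kx_k=1$, $\sum_kt_k=R$, and

$$\sum_im_{ki}=1-x_k,\qquad \sum_im_{ki}z_i=t_k+x_k. \tag{9}$$

In particular $x_k<1$.

For $w\perp v$ and $A=wv^*-vw^*$, we have

$$(AS)_{kk}=\frac{(AZ)_{kk}}{b_k}=-\frac{v_k\,((Z+I)w)_k}{b_k},\qquad \mathrm{Tr}(AZA^*)=w^*(Z-I)w.$$

Hence (6) gives

$$\sum_{k=1}^Na_k\,((Z+I)w)_k^2\leqslant w^*(Z-I)w,\qquad w\perp v. \tag{10}$$

Let $K=\{k:x_k>0\}$. If $z_i=1$, then (10) with $w=u_i$ shows that $m_{ki}=0$ for all $k\in K$. For $k\in K$ we may thus define

$$\zeta_k=\frac{\sum_im_{ki}z_i}{\sum_im_{ki}}=\frac{t_k+x_k}{1-x_k}>1,\qquad \Phi_k=\sum_{i:\,z_i>1}m_{ki}\,\varphi(z_i),$$

where $\varphi(z)=(z+1)^2/(z-1)=z+3+4/(z-1)$. Put

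$$c_k=a_k(1-x_k)\varphi(\zeta_k)=\frac{a_k(t_k+1)^2}{t_k+2x_k-1},\qquad k\in K, \tag{11}$$

and $c_k=0$ for $k\notin K$. The denominator in (11) equals $(1-x_k)(\zeta_k-1)$ and is positive. Since $\varphi$ is convex on $(1,\infty)$, we have $c_k\leqslant a_k\Phi_k$ for $k\in K$.

For $z_i>1$, the choice $w=u_i$ in (10) gives $\sum_ka_km_{ki}\varphi(z_i)\leqslant1$. Summing over $i$ yields the first inequality that we need:

$$\sum_{k=1}^Nc_k\leqslant N-1. \tag{12}$$

For $k\in K$ we have $c_k>a_k(1-x_k)\zeta_k>x_k$, so the sum in (12) exceeds 1. Thus spurious points can exist only when $N\geqslant3$.

For the second inequality, fix $k\in K$ and take

$$w=\sum_{i:\,z_i>1}\frac{z_i+1}{z_i-1}\langle u_i,e_k\rangle u_i,\qquad r=(Z+I)w.$$

Then $r_k=w^*(Z-I)w=\Phi_k>0$. Since $r\perp v$, the Cauchy–Schwarz inequality gives

$$x_k\Phi_k^2=\Bigl(\sum_{j\neq k}v_jr_j\Bigr)^2\leqslant(R-t_k)\sum_{j\neq k}a_jr_j^2.$$

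Substituting into (10),

$$\Phi_k\geqslant x_k\Phi_k^2\Bigl(\frac1{t_k}+\frac1{R-t_k}\Bigr)=\frac{a_k\Phi_k^2}{1-t_k/R}.$$

Consequently,

$$c_k\leqslant1-\frac{t_k}{R},\qquad k\in K. \tag{13}$$

## 4. Bound on the least-squares error

We keep the spurious point and the notation of Section 3.3. Since $N\geqslant3$, the numbers

$$\varepsilon=\frac2N,\qquad\gamma=1-\varepsilon^2$$

satisfy $0<\varepsilon\leqslant2/3$ and $\gamma\geqslant5/9$. Inequality (2) is equivalent to $E-\widehat E\leqslant\gamma E$.

### 4.1. A dual bound

Let $\Delta=Z+2\gamma vv^*$. This matrix is positive definite, because $2\gamma>1$. Suppose that numbers $\lambda_k$ satisfy

$$\Delta+\lambda_kI\geqslant s_ks_k^*,\qquad1\leqslant k\leqslant N. \tag{14}$$

Dual constraints of this form also appear in [7]. Evaluating (14) on an optimal basis and summing gives $\widehat R\leqslant\mathrm{Tr}(\Delta)+\sum_k\lambda_k$. Hence

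$$E-\widehat E=\widehat R-R\leqslant\sum_{k=1}^N(\lambda_k+2\gamma x_k). \tag{15}$$

Let $E_k=\|s_k\|^2-t_k\geqslant0$, so that $E=\sum_kE_k$, and set

$$\alpha=\frac{4\varepsilon^2(2-\varepsilon^2)}{\gamma},\qquad\beta=\frac{4\varepsilon^3}{\gamma},\qquad\delta=\frac{2\varepsilon^4}{1+\varepsilon}.$$

Since $N=2/\varepsilon$,

$$\beta(N-1)+N\delta=\frac{(8\varepsilon^2-4\varepsilon^3)+(4\varepsilon^3-4\varepsilon^4)}{\gamma}=\alpha. \tag{16}$$

We will construct $\lambda_k$ satisfying (14) and

$$\lambda_k+2\gamma x_k\leqslant\gamma E_k+\beta c_k-\alpha x_k+\delta. \tag{17}$$

Summing (17) and using (12), (15) and (16) then gives $E-\widehat E\leqslant\gamma E$.

Because $s_k=Ze_k/b_k$, for $\lambda\geqslant0$ we have

$$s_k^*(\Delta+\lambda I)^{-1}s_k=\frac1{t_k}\Bigl(\frac{x_k}{2\gamma-1+\lambda}+\sum_i\frac{m_{ki}z_i^2}{z_i+\lambda}\Bigr). \tag{18}$$

If $k\notin K$, then (18) equals 1 at $\lambda=0$, by (9). So $\lambda_k=0$ satisfies (14), and it clearly satisfies (17). In the rest of the derivation we fix $k\in K$ and drop this index from $x,t,c,\zeta,m_i$ and $\lambda$.

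### 4.2. Change of variables

Define

$$n=\frac{\zeta}{t}-1=\frac{x(\zeta+1)}t>0,\qquad\sigma=\frac{\zeta-1}{\zeta+1}\in(0,1),\qquad V=\sum_im_i(z_i-\zeta)^2.$$

We have $t=(1-x)\zeta-x$ and $t\|s_k\|^2=x+(1-x)\zeta^2+V$. It follows that

$$E_k=E^0+\frac Vt,\qquad\text{where}\quad E^0=\frac{x(1-x)(\zeta+1)^2}{t}=c(\zeta-1)=n(t+1). \tag{19}$$

Substituting $\zeta=(1+\sigma)/(1-\sigma)$ and $t=\zeta/(1+n)$, we obtain

$$x=\frac{n(1+\sigma)}{2(1+n)},\qquad E^0=\frac{n\bigl(2+n(1-\sigma)\bigr)}{(1-\sigma)(1+n)},\qquad c=\frac{n\bigl(2+n(1-\sigma)\bigr)}{2\sigma(1+n)}. \tag{20}$$

By (13), $c\leqslant1$, which is equivalent to $(1-\sigma)(n^2+2n)\leqslant2\sigma$. Therefore

$$(1+n)^2\leqslant\zeta,\qquad n\leqslant\frac{\sigma}{1-\sigma}. \tag{21}$$

### 4.3. Choice of the multiplier

We take $\lambda=\kappa\ell$, where

$$\kappa=1+\frac{V}{(1-x)\zeta^2}\geqslant1,\qquad\ell=n+\frac{\varepsilon^4+\varepsilon^2n+\gamma n\sigma}{1+n}>0. \tag{22}$$

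By (9) and (18), condition (14) is equivalent to

$$\lambda\sum_i\frac{m_iz_i}{z_i+\lambda}\geqslant x\,\frac{2\gamma+\lambda}{2\gamma-1+\lambda}. \tag{23}$$

Now $\sum_im_iz_i=(1-x)\zeta$ and $\sum_im_iz_i(z_i+\lambda)=\kappa(1-x)\zeta(\zeta+\ell)$. By the Cauchy–Schwarz inequality, the left side of (23) is at least $\ell(1-x)\zeta/(\zeta+\ell)$. The right side decreases with $\lambda$, and $\lambda\geqslant\ell$. It is therefore enough to show that

$$\frac{\ell(1-x)\zeta}{\zeta+\ell}\geqslant x\,\frac{2\gamma+\ell}{2\gamma-1+\ell}.$$

After clearing denominators and dividing by $t$, this becomes

$$\ell^2+(2\gamma-1-n)\ell-\gamma n(1+\sigma)\geqslant0.$$

By (22), $\ell=n+\varepsilon^2+\xi$ with $\xi=\gamma(n\sigma-\varepsilon^2)/(1+n)$. The left side of the last inequality is then

$$\xi^2+(1+n)\xi-\gamma(n\sigma-\varepsilon^2)=\xi^2.$$

This proves (14).

Next we bound $\lambda$. Let $\omega=1+n$. The arithmetic–geometric mean inequality gives $\omega+\omega^{-2}\geqslant3\cdot4^{-1/3}>9/5\geqslant1/\gamma$. Together with $\varepsilon^2+\gamma\sigma\leqslant1$ and (21), this yields

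$$\ell\leqslant\omega-\frac{1-\varepsilon^4}{\omega}\leqslant\omega-\frac\gamma\omega\leqslant\gamma\omega^2\leqslant\gamma\zeta.$$

Since $(1-x)\zeta\geqslant t$, we conclude that

$$\lambda=\ell+\frac{\ell V}{(1-x)\zeta^2}\leqslant\ell+\frac{\gamma V}{t}. \tag{24}$$

### 4.4. A scalar inequality

In view of (19) and (24), inequality (17) follows once we show that

$$F:=\gamma E^0+\beta c-(\alpha+2\gamma)x+\delta-\ell\geqslant0.$$

Insert (20) and (22), and use $\alpha+2\gamma=2(2-\gamma^2)/\gamma$. Collecting powers of $n$ gives

$$\begin{aligned}\gamma(1+n)F={}&\Bigl(\frac{2\varepsilon^3}{\sigma}-2\varepsilon^3-\gamma\varepsilon^2\Bigr)n^2\\&+\Bigl(\frac{2\gamma^2}{1-\sigma}+\frac{4\varepsilon^3}{\sigma}-2\sigma-2-2\varepsilon^2+4\varepsilon^4-2\varepsilon^5\Bigr)n+\varepsilon^4(1-\varepsilon)^2.\end{aligned}$$

Put $p=n-\varepsilon$ and $q=\sigma-\varepsilon$. At $\sigma=\varepsilon$ the right side equals $\varepsilon^2(1-\varepsilon)^2p^2$. Separating this value, we obtain

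$$\gamma(1+n)F=\varepsilon^2(1-\varepsilon)^2p^2+2nq\Bigl(\frac{\gamma(1+\varepsilon)}{1-\sigma}-\frac{\varepsilon^2(2+n)}{\sigma}-1\Bigr).$$

The two fractions can be written as

$$\frac{\gamma(1+\varepsilon)}{1-\sigma}=(1+\varepsilon)^2\Bigl(1+\frac q{1-\sigma}\Bigr),\qquad\frac{\varepsilon^2(2+n)}\sigma=\varepsilon(2+\varepsilon)\Bigl(1-\frac q\sigma\Bigr)+\frac{\varepsilon^2p}{\sigma}.$$

Hence

$$\gamma(1+n)F=\varepsilon^2(1-\varepsilon)^2\,p^2-\frac{2\varepsilon^2n}{\sigma}\,pq+\frac{2n(\sigma+2\varepsilon+\varepsilon^2)}{\sigma(1-\sigma)}\,q^2. \tag{25}$$

Suppose first that $\sigma\geqslant\varepsilon/2$. The quadratic form in $(p,q)$ on the right of (25) is PSD provided that

$$\varepsilon^2\,\frac{n(1-\sigma)}{\sigma}\leqslant2(1-\varepsilon)^2(\sigma+2\varepsilon+\varepsilon^2).$$

By (21), the left side is at most $\varepsilon^2$. The right side is at least $\varepsilon(1-\varepsilon)^2(5+2\varepsilon)$. The function $(1-\varepsilon)^2(5+2\varepsilon)$ decreases on $(0,2/3]$, so it is at least $19/27>2/3\geqslant\varepsilon$. Thus $F\geqslant0$.

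Suppose next that $\sigma<\varepsilon/2$. Then $|q|>\varepsilon/2$, and (21) gives $0<n\leqslant2\sigma<\varepsilon$, so $|p|<\varepsilon$. The sum of the last two terms in (25) is at least

$$\frac{2n|q|}{\sigma}\bigl(2\varepsilon|q|-\varepsilon^2|p|\bigr)\geqslant\frac{2n|q|}{\sigma}(\varepsilon^2-\varepsilon^3)\geqslant0.$$

Again $F\geqslant0$. This establishes (17), and with it (2). Together with Section 3, we have proved the following.

**Theorem 1.** *Let $s_1,\dots,s_N$ be $N\geqslant2$ vectors in a real Hilbert space $\mathcal H$ with $\dim\mathcal H\geqslant N$. Every second-order point $Y$ satisfies*

$$E(Y)\leqslant\frac{N^2}{4}\,\widehat E.$$

*In particular, this bound holds for the error at every local minimizer of* (1) *over orthogonal sets. If $\dim\mathcal H>N$, or the vectors $s_k$ are linearly dependent, or $N=2$, then $E(Y)=\widehat E$.*

## 5. Bound on the correlation

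Theorem 1 does not give a lower bound on $R(Y)/\widehat R$ when $\widehat E$ is large. Such a bound follows from (13).

Consider again the spurious point of Section 3.3, and let $P=Z+2vv^*$. This matrix is positive definite and satisfies $ZP^{-1}Z=P$. Hence $s_k^*P^{-1}s_k=P_{kk}/t_k=1+2a_k$. With $a=\max_ka_k$, it follows that $(1+2a)P\geqslant s_ks_k^*$ for all $k$. Writing $\rho=1/R$ and $\theta=a+\rho+2a\rho$, we obtain

$$\frac{\widehat R}{R}\leqslant\frac{(1+2a)\mathrm{Tr}(P)}{R}=(1+2a)(1+2\rho)=1+2\theta. \tag{26}$$

Moreover $a\geqslant\rho$, because $1=\sum_ka_kt_k\leqslant aR$.

Choose $k$ with $a_k=a$, and let $t=t_k$. Then $k\in K$ and $x_k=at$, so (11) and (13) give

$$a(t+1)^2\leqslant(1-\rho t)\bigl((1+2a)t-1\bigr).$$

Equivalently, $\theta t^2-(1+\rho)t+(1+a)\leqslant0$. The discriminant of this quadratic must be nonnegative. Using $a\geqslant\rho$ twice, we find

$$2\rho(1+\rho)\leqslant\theta\leqslant\frac{(1+\rho)^2}{4(1+a)}\leqslant\frac{1+\rho}{4}.$$

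Therefore $\rho\leqslant1/8$ and $\theta\leqslant9/32$, and (26) gives $\widehat R/R\leqslant25/16$. This proves our second bound.

**Theorem 2.** *Under the assumptions of Theorem 1, every second-order point $Y$ satisfies*

$$R(Y)\geqslant\frac{16}{25}\,\widehat R.$$

## 6. Example showing that the bounds are sharp

Let $N\geqslant3$ and $v=N^{-1/2}(1,\dots,1)^*$. Take as input the columns of

$$S=I-(1+\mu)vv^*,\qquad0<\mu<\frac{N-2}{N+2}. \tag{27}$$

These vectors are the cyclic shifts of $s_1$, so they form a geometrically uniform (GU) set in the sense of [6].

At $Y=I$, all the coefficients $b_k$ equal $b=1-(1+\mu)/N>0$, and $Z=bS$ is symmetric. For skew-symmetric $A$,

$$\sum_k(AS)_{kk}^2=\frac{(1+\mu)^2}{N}\|Av\|^2,\qquad\mathrm{Tr}(AZA^*)=b\bigl(\|A\|_F^2-(1+\mu)\|Av\|^2\bigr).$$

Subtracting,

$$\mathrm{Tr}(AZA^*)-\sum_k(AS)_{kk}^2=b\bigl(\|A\|_F^2-2\|Av\|^2\bigr)+\frac{N-2-(N+2)\mu}{N}\|Av\|^2. \tag{28}$$

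Writing $A$ in an orthonormal basis that contains $v$ shows that $\|A\|_F^2\geqslant2\|Av\|^2$. Both terms in (28) are thus nonnegative, and they vanish together only if $A=0$. Hence $Y=I$ is a strict local maximizer with negative definite Hessian, and $h_k=be_k$ is a strict local minimizer of (1).

Now let $\widehat Y=I-2vv^*$. In this basis the input has the matrix $\widehat Y^*S=I-(1-\mu)vv^*$, which is positive definite with constant diagonal. The corresponding $Z$ is positive definite, so $\widehat Y$ is globally optimal by Section 3.2. It agrees with the closed form for GU sets in [6].

The error $E(Y)$ is the sum of the squared off-diagonal entries of $Y^*S$. Therefore

$$E(I)=\frac{N-1}{N}(1+\mu)^2,\qquad\widehat E=\frac{N-1}{N}(1-\mu)^2,\qquad\frac{R(I)}{\widehat R}=\Bigl(\frac{N-1-\mu}{N-1+\mu}\Bigr)^2.$$

As $\mu$ increases to $(N-2)/(N+2)$,

$$\frac{E(I)}{\widehat E}\to\frac{N^2}{4},\qquad\frac{R(I)}{\widehat R}\to\Bigl(\frac{N^2}{N^2+2N-4}\Bigr)^2.$$

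The second limit equals $16/25$ when $N=4$.

Since the Hessian is negative definite, the implicit function theorem shows that the strict local optimum persists under small perturbations of $S$. Its value and the global optimum both vary continuously with $S$. We have thus obtained the following.

**Theorem 3.** *For every $N\geqslant3$ and every $C<N^2/4$, there is an open set of $N$-tuples of vectors in $\mathbb R^N$, containing a GU set, on which* (1) *has a strict local minimizer with error greater than $C\widehat E$. For $N=4$ and every $C'>16/25$, there is such an open set on which $R$ has a strict local maximizer with value less than $C'\widehat R$.*

For a numerical instance, take $N=4$ and $\mu=1/4$, and multiply $S$ by 16. The input consists of the cyclic shifts of $(11,-5,-5,-5)^*$. The vectors $h_k=11e_k$ form a strict local minimum with error 300. The LS vectors are the cyclic shifts of $\tfrac{13}{2}(1,-1,-1,-1)^*$, with error 108.

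Poor conditioning plays no role in these examples, since the condition number $1/\mu$ of $S$ approaches $(N+2)/(N-2)$. Nor do they arise from the two components of the orthogonal group. Changing the sign of one column of $\widehat Y$ gives a global optimum in the same component as $I$.

## 7. Consequences

### 7.1. Quantum detection

Let $\psi_1,\dots,\psi_N$ be unit vectors in $\mathbb R^N$ with prior probabilities $\pi_k$, and put $s_k=\sqrt{\pi_k}\,\psi_k$. Then $R(Y)$ and $E(Y)$ are the probabilities of correct detection and of error for the measurement in the basis $Y$.

Consider a basis that is locally optimal among real orthonormal bases. By Theorems 1 and 2, its error probability is at most $N^2/4$ times the minimum, and its probability of correct detection is at least $16/25$ of the maximum. After normalization, the examples (27) show that neither statement can be improved, even for equal priors.

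The restriction to real bases matters. Over $\mathbb C^N$, with $\bar b_k$ in place of $b_k$ in the formula for $Z$, condition (6) holds with $|(AS)_{kk}|^2$ and skew-Hermitian $A$. The choice $A=\mathrm{i}uu^*$ gives $Z\geqslant0$, so the argument of Section 3.2 shows that every local optimum is global.

### 7.2. Computational aspects

The second-order hypothesis of Theorem 1 cannot be replaced by stationarity, even combined with optimality under every rotation of a single pair of vectors. To see this, take $\mu=1$ and $N\geqslant4$ in the formula for $S$ in (27). The input is then orthonormal, so $\widehat E=0$.

At $Y=I$ the matrix $Z$ is symmetric, and its $2\times2$ principal submatrices are PSD because $1-2/N\geqslant2/N$. Applying Section 3.2 in each coordinate plane shows that no rotation of a pair decreases the error. Yet $E(I)=4(N-1)/N$. Thus a stopping rule that examines one pair at a time gives no finite factor.

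Conversely, a spurious second-order point is easy to recognize and to leave. It is detected by the negative eigenvalue of $Z$. In the normalization of Section 3.3, the reflected basis $I-2vv^*$ has correlation $\sum_k(t_k+2x_k)^2/t_k>R+4$. Alternatively, the input may be embedded in $\mathbb R^{N+1}$, where by Theorem 1 every second-order point is global.
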